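\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\reg}{reg}

\title{TS-N is asymptotically minimax on every\\ strongly observable feedback graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online learning with feedback graphs, known regret bounds for the Thompson Sampling algorithm TS-N exceed known lower bounds by logarithmic factors. We show that in the worst case over a long horizon, TS-N loses nothing, even in the leading constant. For every strongly observable graph $G$, the minimax pseudo-regret against adaptive adversaries, divided by $\sqrt T$, converges to a constant $\gamma(G)$. Under every prior, TS-N has Bayesian regret at most $\gamma(G)\sqrt T+O(K^{7/4}T^{13/28})$, where $K$ is the number of arms. With a suitable prior, it meets the same bound against every adversary. A lower bound for TS-N alone is therefore a lower bound for all algorithms. We use this to prove that $\gamma(G)^2$ is within universal constants of the logarithm of the number of independent sets whenever $G$ is built by nesting bandit and full-information problems.
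\end{abstract}

\section{Introduction}

This paper studies online learning with feedback graphs \citep{mannor}. We ask how much is lost by running Thompson Sampling, a rule that uses side observations but never seeks them out.

There are $K$ arms and a known directed graph $G$ on $[K]$, in which $N(a)$ denotes the out-neighborhood of $a$. Each round $t=1,\ldots,T$ proceeds as follows:
\begin{itemize}
\item An adversary, who may randomize and may use the earlier pulls, selects $X_t\in[0,1]^K$.
\item Without seeing $X_t$, the algorithm pulls an arm $a_t$ and earns $X_{t,a_t}$.
\item The algorithm is shown $X_{t,i}$ for each $i\in N(a_t)$.
\end{itemize}
We assume that $G$ is \emph{strongly observable}: each arm either has a self-loop or is revealed by all the other arms. These are exactly the graphs that permit regret of order $\sqrt T$ \citep{alon}. They include the undirected graphs with all self-loops, which we simply call undirected. We write $\alpha$ for the independence number and $\I(G)$ for the family of independent sets, including the empty one. Our benchmark is the minimax pseudo-regret \citep{auer},
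\begin{align*}
R_T(G):=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \max_{i\in[K]}\ \E\left[\sum_{t=1}^T (X_{t,i}-X_{t,a_t})\right].
\end{align*}

A \emph{prior} is a finitely supported law of a pair $(A,e)$, where $A$ is a comparator arm and $e$ is a deterministic adversary. Given a prior, TS-N draws $a_t$ from the posterior law $p_t$ of $A$. Its \emph{Bayesian regret} is $\E\sum_t(X_{t,A}-X_{t,a_t})$, and $B_T(G)$ denotes the supremum of this quantity over priors. The familiar Beta--Bernoulli version is the case where the rewards are Bernoulli with independent uniform means and $A$ has the largest mean; the law of $(A,X_1,\ldots,X_T)$ is then finitely supported.

For that version, on undirected graphs with i.i.d.\ rewards, \citet{mehta} refined the analysis of \citet{lykouris} to obtain worst-case pseudo-regret of order
\begin{align*}
\sqrt{\alpha T\log(KT)\,(\log_2\alpha+3)},
\end{align*}
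and asked whether the factor $\log_2\alpha$ is needed. The Bayesian regret on undirected graphs is at most $\sqrt{\frac12\alpha T\ln K}$ \citep{liu-ts,bubeck}. Other algorithms achieve order $\sqrt{\alpha T(1+\ln(K/\alpha))}$ \citep{eldowa}, or $\sqrt{T\sum_k\ln(m_k+1)}$ if $G$ is covered by cliques of sizes $m_k$ \citep{chen}. These rates are attained on certain disjoint unions of cliques, but can be far too large on other graphs, and \citet{eldowa} leave graph-by-graph optimality open. TS-N is an unlikely candidate for it, because it ignores how informative an arm is. Information-directed sampling was designed to correct this \citep{liu-ids}.

We will show that nevertheless, for every strongly observable graph,
\begin{align}
\lim_{T\to\infty}\frac{B_T(G)}{\sqrt T}=\lim_{T\to\infty}\frac{R_T(G)}{\sqrt T}=:\gamma(G). \label{eqn:main}
\end{align}
Thus no graph-aware exploration scheme can improve on the worst-case leading constant of TS-N. Conversely, to prove a lower bound for all algorithms, one only has to find a prior that is bad for TS-N. In this way we show that $\gamma^2$ is superadditive over disjoint unions and, together with a new upper bound, that
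\begin{align}
\gamma(G)=\Theta\left(\sqrt{\ln|\I(G)|}\right) \label{eqn:count}
\end{align}
for every graph built from single vertices by disjoint unions and joins. These results concern the worst case. They do not address gap-dependent bounds for i.i.d.\ rewards.

The proof draws on several earlier ideas. Bounding Bayesian regret by the decrease of a concave function of the posterior is due to \citet{russo} and \citet{lattimore}. The closest result to ours is that of \citet{zimmert}, who convert a stability analysis of mirror descent into a bound for Thompson Sampling; we convert the regret guarantee of an arbitrary algorithm. Our potential is the value of a repeated game with incomplete information, in the sense of \citet{aumann}, and $B_T$ generalizes the maximal variation of a martingale studied by \citet{mertens}. Under full information, \citet{gravin} connect optimal play to probability matching and balanced adversaries, and \citet{drenska} obtain a scaling limit. For a bandit game, \citet{bayraktar} argue heuristically that the learner is forced to play the gradient of the value. Smoothing a value function by averaging its translates is a device of \citet{krylov}.

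\section{Preliminaries}

Let $\mathcal P(S)$ be the set of probability vectors supported on $S\subseteq[K]$. A \emph{round} is a finitely supported random pair $(A,X)\in[K]\times[0,1]^K$. Given a round, let $p$ be the law of $A$, let $p^a$ be its law given $X_{N(a)}$, and set
\begin{align*}
r:=\sum_i\Cov(X_i,\one_{A=i}),\qquad
\gap_a(F):=F(p)-\E F(p^a),\qquad
\gap(F):=\sum_a p_a\gap_a(F).
\end{align*}
Write $\E_t$ for expectation given the algorithm's history before round $t$. Given that history, $(A,X_t)$ is a round and $a_t\sim p_t$ is independent of it. Hence $r$ is the conditional regret of TS-N in round $t$, and $\gap(F)=F(p_t)-\E_tF(p_{t+1})$. For concave $F$, gaps are nonnegative and can only increase if more is observed.

We will often condition on $A\in S$. Let $w=p(S)$ and $q=p(\cdot\mid S)$, and let a superscript $S$ on $r$ or $\gap$ refer to the conditioned round. For $F$ defined on $\mathcal P(S)$, set $F^\uparrow(p):=wF(q)$, or $0$ if $w=0$. This function is concave if $F$ is. Directly from the definitions,
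\begin{align}
\gap_a(F^\uparrow)=w\gap_a^S(F),\qquad
\sum_{i\in S}\Cov(X_i,\one_{A=i})=w\,r^S+\sum_{i\in S}q_i\Cov(X_i,\one_{A\in S}). \label{eqn:condition}
\end{align}

Let $P_i:=\sum_{a:\,i\in N(a)}p_a$ and let $H$ be Shannon entropy. Pinsker's inequality gives $\gap(H)\ge2\sum_iP_i\Cov(X_i,\one_{A=i})^2/p_i$. On graphs with all self-loops, Cauchy--Schwarz then gives the standard bound
\begin{align}
r^2\le\tfrac12\gap(H)\sum_{i:\,p_i>0}p_i/P_i. \label{eqn:shannon}
\end{align}

Next, let $\psi_S(p):=\sqrt{p(S)(1-p(S))}$. Let $d_a$ be the total variation distance between the laws of $X_{N(a)}$ given $A\in S$ and given $A\notin S$, or $0$ if $\psi_S(p)=0$. The mean $\E\psi_S(p^a)$ equals $\psi_S(p)$ times the Hellinger affinity of these two laws, which is at most $\sqrt{1-d_a^2}$. Therefore
\begin{align}
|\Cov(X_i,\one_{A\in S})|\le\psi_S^2\,d_a\quad\text{for } i\in N(a),\qquad
\gap_a(\psi_S)\ge\tfrac12\psi_S\,d_a^2. \label{eqn:hellinger}
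\end{align}
This yields an arm-by-arm form of the $\sqrt{2KT}$ bound of \citet{lattimore}.

\begin{lemma}\label{lemma:crude}
Let $\psi_j=\psi_{\{j\}}$ and $b_j=\sqrt{2\psi_j(p)\gap(\psi_j)}$. In every round,
\begin{align*}
\sqrt{P_i}\,|\Cov(X_i,\one_{A=j})|\le\psi_jb_j\qquad\text{and}\qquad|\Cov(X_j,\one_{A=j})|\le b_j.
\end{align*}
Along a run of TS-N, $\E_t\sum_{s=t}^Tb_{s,j}\le\sqrt{2Tp_{t,j}}$. In particular, the conditional regret from any round onward is at most $\sqrt{2KT}$.
\end{lemma}

\begin{proof}
By \eqref{eqn:hellinger}, $P_i\Cov(X_i,\one_{A=j})^2\le\psi_j^4\sum_ap_ad_a^2\le\psi_j^2b_j^2$. Strong observability gives $P_j\ge\min\{p_j,1-p_j\}\ge\psi_j^2$, which proves the second inequality. The process $\psi_j(p_s)$ is a nonnegative supermartingale. From round $t$ on, its expected sum is at most $T\psi_j(p_t)$, and the expected sum of its gaps is at most $\psi_j(p_t)$. Apply Cauchy--Schwarz, and then sum over $j$.
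\end{proof}

A fixed-point argument turns Bayesian guarantees into frequentist ones. As is usual for TS-N, each observed reward $x$ is first rounded to an independent $\mathrm{Bernoulli}(x)$ bit.

\begin{lemma}\label{lemma:prior}
For every $T$ and $\varepsilon>0$, there is a prior with which TS-N has pseudo-regret at most $B_T(G)+\varepsilon$ against every adversary. Hence $R_T(G)\le B_T(G)\le\sqrt{2KT}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the finite set of pairs $\omega=(i,e)$ in which $e$ has binary rewards. For a prior $\pi$ of full support on $\Omega$, let $f_\omega(\pi)\in[-T,T]$ be the expected regret to arm $i$ when TS-N uses $\pi$ and faces $e$. Every binary history is consistent with some $\omega$, so $f$ is continuous. The map $\pi\mapsto\pi'$ with $\pi'_\omega\propto\exp(\theta f_\omega(\pi))$ sends the compact convex set $\{\pi:\min_\omega\pi_\omega\ge\exp(-2\theta T)/|\Omega|\}$ into itself. By Brouwer's theorem it has a fixed point, at which
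\begin{align*}
\max_\omega f_\omega(\pi)\le\sum_\omega\pi_\omega f_\omega(\pi)+\frac{\ln|\Omega|}{\theta}\le B_T(G)+\frac{\ln|\Omega|}{\theta}.
\end{align*}
Take $\theta$ large. Rounding preserves expected rewards and turns any adversary into a mixture of deterministic binary ones.
\end{proof}

\section{Main result}

In this section we prove the following quantitative form of \eqref{eqn:main}.

\begin{theorem}\label{thm:main}
For every strongly observable graph $G$, the limit $\gamma(G)=\lim_TR_T(G)/\sqrt T$ exists. For a universal constant $C$ and every $T$,
\begin{align}
R_T(G)\le B_T(G)\le\gamma(G)\sqrt T+CK^{7/4}T^{13/28}. \label{eqn:theorem}
\end{align}
Moreover, for each $T$ there is a prior with which the pseudo-regret of TS-N against every adversary is at most the right-hand side.
\end{theorem}

Assume $K\ge2$ and put $\gamma:=\liminf_nR_n(G)/\sqrt n\le\sqrt{2K}$. It suffices to prove the second inequality of \eqref{eqn:theorem} with this $\gamma$, since Lemma~\ref{lemma:prior} then gives the other claims. We will build a potential for TS-N at horizon $T$ out of optimal algorithms for much longer horizons.

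\subsubsection*{The minimax value as a potential}

For an $s$-round algorithm $\mathcal A$, let $\reg_i(\mathcal A)\ge0$ be the supremum over adversaries of its expected regret to arm $i$. For $\mu\in\R_+^K$, write $|\mu|=\sum_i\mu_i$ and define
\begin{align*}
V_s(\mu):=\inf_{\mathcal A}\sum_i\mu_i\reg_i(\mathcal A).
\end{align*}
This function is concave, positively homogeneous and nondecreasing in each coordinate, and $V_0=0$. An adversary can pad a game with equal rewards, and an algorithm can restart. Hence $R_s$ is nondecreasing in $s$, and
\begin{align}
0\le V_{s+n}(\mu)-V_s(\mu)\le|\mu|R_n(G)\le|\mu|\sqrt{2Kn}. \label{eqn:increments}
\end{align}

A \emph{perturbation} is a finitely supported random pair $(X,u)\in[0,1]^K\times\R^K$ with $\sum_iu_i=0$. For a perturbation, put $r=\E\langle u,X\rangle$ and $u^a=\E[u\mid X_{N(a)}]$. A round gives the perturbation $u_i=\one_{A=i}-p_i$, which has the same $r$ and satisfies $p^a=p+u^a$.

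The next lemma is the central step. The adversary charges each arm for the information it reveals. All arms then become equally good, so any algorithm does only as well as one that samples from the posterior.

\begin{lemma}\label{lemma:charge}
Let $|\mu|\ge1$, and let $(X,u)$ be a perturbation with $r\ge0$ and $|u_i|\le\mu_i$ for all $i$. Put $J_a=V_s(\mu)-\frac12\E[V_s(\mu+u^a)+V_s(\mu-u^a)]\ge0$. Then
\begin{align*}
r\le V_{s+1}(\mu)-V_s(\mu)+\sum_{a=1}^K(\mu_a+r)J_a.
\end{align*}
\end{lemma}

\begin{proof}
Let $\varepsilon=\max_aJ_a/|\mu|\le\sum_aJ_a$. The claim is immediate if $\varepsilon\ge1$, so suppose $\varepsilon<1$. With an independent fair sign $\sigma$, define
\begin{align*}
X'_a=(1-\varepsilon)\left(\tfrac12+\sigma(X_a-\tfrac12)\right)+c_a,\qquad c_a=\varepsilon-J_a/|\mu|\in[0,\varepsilon].
\end{align*}
Then $X'\in[0,1]^K$. Fix an $(s+1)$-round algorithm $\mathcal A$. Let $z$ be the law of its first pull, and let $\mathcal A_a$ be the $s$-round algorithm that remains after it pulls $a$ and sees $X'_{N(a)}$.

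For each $i$ with $\mu_i>0$, consider the following adversary. It draws $(\sigma,X,u)$ with density $1+\sigma u_i/\mu_i$ relative to the original law, and plays $X'$. After seeing the pull $a$, it plays so as to approach $\reg_i(\mathcal A_a)$. These adversaries show that
\begin{align*}
\sum_i\mu_i\reg_i(\mathcal A)\ge\sum_az_a\,\E\sum_i(\mu_i+\sigma u_i)\left(X'_i-X'_a+\reg_i(\mathcal A_a)\right).
\end{align*}
Since $\sigma$ is fair and $\sum_iu_i=0$,
\begin{align*}
\E\sum_i(\mu_i+\sigma u_i)(X'_i-X'_a)=(1-\varepsilon)r+\langle\mu,c\rangle-|\mu|c_a=(1-\varepsilon)r+J_a-\sum_i\frac{\mu_i}{|\mu|}J_i.
\end{align*}
Since $\mathcal A_a$ is determined by $(\sigma,X_{N(a)})$,
\begin{align*}
\E\sum_i(\mu_i+\sigma u_i)\reg_i(\mathcal A_a)=\E\sum_i(\mu_i+\sigma u^a_i)\reg_i(\mathcal A_a)\ge\E V_s(\mu+\sigma u^a)=V_s(\mu)-J_a.
\end{align*}
The sum of the two right-hand sides does not depend on $a$. Taking the infimum over $\mathcal A$ and using $|\mu|\ge1$ gives $V_{s+1}(\mu)\ge V_s(\mu)+(1-\varepsilon)r-\sum_i\mu_iJ_i$, which implies the claim.
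\end{proof}

\subsubsection*{From long games to a single round}

Lemma~\ref{lemma:charge} falls short of a bound for TS-N in two ways. It uses symmetrized gaps, and it gives each arm the extra weight $r$. We remove both defects by smoothing $V_s$ and letting the perturbation shrink.

Fix $T$. Rounding horizons down to multiples of $T$, choose a sequence $n\to\infty$ along which $R_{nT}(G)/\sqrt{nT}\to\gamma$. The concave functions $V_{jn}/\sqrt n$, for $0\le j\le T$, lie between $0$ and $\sqrt{2KT}|\mu|$. A pointwise bounded sequence of concave functions on a relatively open convex set has a pointwise convergent subsequence \citep[Theorem~10.9]{rockafellar}. Applying this on each face of the orthant, we may assume that $V_{jn}/\sqrt n\to U_j$ on all of $\R_+^K$. The limits are concave, homogeneous and nondecreasing in each coordinate, with
\begin{align*}
0=U_0(\mu)\le U_1(\mu)\le\cdots\le U_T(\mu)\le\gamma\sqrt T\,|\mu|.
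\end{align*}

Fix once and for all a smooth probability density on $\R$ supported in $[0,1]$. Given $\delta\le1/(2K)$ and a nonempty set $S$, let $\xi$ vanish outside $S$, and let the variables $\xi_i/\delta^3$, $i\in S$, be independent with this density. Write $\bar f(q)=\E f(q+\xi)$. Suppose that $|f(\mu)|\le M|\mu|$. Moving the derivatives onto the density shows that, for $q$ in the relative interior of $\mathcal P(S)$ and $y\in\R^S$,
\begin{align}
|\nabla^k\bar f(q)[y,\ldots,y]|\le C_0M\delta^{-3k}\|y\|_1^k,\qquad k=2,3, \label{eqn:smooth}
\end{align}
where $C_0\ge1$ is universal. We choose $\delta$ and a second parameter $\kappa$ by
\begin{align}
\delta^{14}\sqrt T=C_0K^{7/2},\qquad\kappa=\frac{\delta^{10}}{C_0K^{3/2}}. \label{eqn:parameters}
\end{align}
The error term in \eqref{eqn:theorem} is then of order $K^{3/2}\delta\sqrt T$. If $\delta>1/(2K)$, the desired bound already follows from Lemma~\ref{lemma:crude}, so we may indeed assume $\delta\le1/(2K)$. Our potentials are the nonnegative concave functions
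\begin{align*}
F_j^S(q):=\bar U_j(q)+\delta\sqrt T\,(1-\|q\|_2^2),\qquad q\in\mathcal P(S).
\end{align*}

\begin{lemma}\label{lemma:round}
Let $0\le j<T$. Consider a round in which the law $q$ of $A$ belongs to $\mathcal P(S)$ and has $q_i\ge\delta^2$ for all $i\in S$. Then
\begin{align*}
r\le(1+\delta)\left(F^S_{j+1}(q)-F^S_j(q)+\gap(F^S_j)\right).
\end{align*}
\end{lemma}

\begin{proof}
Write $F=F_j^S$ and $\Delta=F_{j+1}^S(q)-F_j^S(q)=\bar U_{j+1}(q)-\bar U_j(q)\ge0$. Let
\begin{align*}
Q(y)=-\tfrac12\nabla^2\bar U_j(q)[y,y]+C_0\sqrt K\,\delta^{-6}\|y\|_1^2\ge0.
\end{align*}

\emph{Step 1.} We claim that every perturbation with $u$ supported on $S$ satisfies
\begin{align}
r\le\Delta+(1+\delta)\sum_{a\in S}q_a\,\E Q(u^a). \label{eqn:quadratic}
\end{align}
We may assume $r\ge0$. For large $n$, Lemma~\ref{lemma:charge} applies to $(X,u/\sqrt n)$ and $\mu=q+\xi$, and we have $\mu_a\le(1+\delta)q_a$ for every arm $a$. Average over $\xi$, sum over $jn\le s<(j+1)n$, and divide by $\sqrt n$. This gives
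\begin{align*}
r\le\frac{\bar V_{(j+1)n}(q)-\bar V_{jn}(q)}{\sqrt n}+\sum_{a=1}^K\left((1+\delta)q_a+\frac r{\sqrt n}\right)\frac1{\sqrt n}\sum_s\bar J_{a,s},
\end{align*}
where $\bar J_{a,s}=\bar V_s(q)-\frac12\E[\bar V_s(q+u^a/\sqrt n)+\bar V_s(q-u^a/\sqrt n)]$. By Taylor's theorem and \eqref{eqn:smooth}, uniformly in $s$ as $n\to\infty$,
\begin{align*}
\bar J_{a,s}&=-\frac1{2n}\E\,\nabla^2\bar V_s(q)[u^a,u^a]+O(1/n)\\
&\le\frac1{\sqrt n}\E\left[-\frac{\nabla^2\bar V_{jn}(q)[u^a,u^a]}{2\sqrt n}+C_0\sqrt K\,\delta^{-6}\|u^a\|_1^2\right]+O(1/n).
\end{align*}
The second line applies \eqref{eqn:smooth} to $V_s-V_{jn}$, which is bounded by \eqref{eqn:increments}. By dominated convergence, $\bar V_{jn}/\sqrt n$ and its derivatives converge to $\bar U_j$ and its derivatives, and likewise for $j+1$. Letting $n\to\infty$ proves \eqref{eqn:quadratic}.

\emph{Step 2.} For $q+y\in\mathcal P(S)$, let $D(y)=F(q)+\langle\nabla F(q),y\rangle-F(q+y)$. This function is convex, $D(0)=0$, and $D(y)\ge\delta\sqrt T\|y\|_1^2/K$. If $\|y\|_1\le\kappa$, then Taylor's theorem, \eqref{eqn:smooth} and \eqref{eqn:parameters} give
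\begin{align}
D(y)-Q(y)\ge\left(\frac{\delta\sqrt T}K-\frac{C_0\sqrt{2KT}\,\kappa}{6\delta^9}-\frac{C_0\sqrt K}{\delta^6}\right)\|y\|_1^2\ge0, \label{eqn:bregman}
\end{align}
because each subtracted term is at most half of the first.

\emph{Step 3.} Now let $(X,u)$ come from the given round. Since $\E u^a=0$, we have $\gap_a(F)=\E D(u^a)$. Put $m=\sum_{a\in S}\E\|u^a\|_1$.

Suppose first that $m>\delta\kappa$. Then $|S|\ge2$, so each $i\in S$ is revealed by some $a(i)\in S$. Thus $r=\sum_{i\in S}\E[u_i^{a(i)}X_i]\le m$. By Cauchy--Schwarz and \eqref{eqn:parameters},
\begin{align*}
\gap(F)\ge\frac{\delta^3\sqrt T}K\sum_{a\in S}\E\|u^a\|_1^2\ge\frac{\delta^3\sqrt T}{K^2}m^2=\frac{m^2}{\delta\kappa}\ge m\ge r.
\end{align*}

Suppose instead that $m\le\delta\kappa$. The posterior may still make rare large jumps, which we damp by a change of measure. Let
\begin{align*}
Y=1+\kappa^{-1}\sum_{a\in S}\|u^a\|_1,\qquad Z=\E Y\le1+\delta,\qquad Y^a=\E[Y\mid X_{N(a)}].
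\end{align*}
Apply \eqref{eqn:quadratic} to $(X,u/Y)$ under the law with density $Y/Z$. This replaces $r$ by $r/Z$ and $u^a$ by $u^a/Y^a$. After multiplying by $Z$, we obtain
\begin{align*}
r\le Z\Delta+(1+\delta)\sum_{a\in S}q_a\,\E\left[Y^aQ(u^a/Y^a)\right].
\end{align*}
For $a\in S$ we have $Y^a\ge1+\|u^a\|_1/\kappa$. So \eqref{eqn:bregman} and the convexity of $D$ give $Y^aQ(u^a/Y^a)\le Y^aD(u^a/Y^a)\le D(u^a)$, and the lemma follows.
\end{proof}

\subsubsection*{Summing over the rounds}

Fix any prior. Lemma~\ref{lemma:round} needs posterior probabilities that are not too small, so the analysis discards an arm once its probability falls below $\delta^2$. Let
\begin{align*}
S_t=\{i:p_{s,i}\ge\delta^2\text{ for all }s\le t\},\qquad w_t=p_t(S_t).
\end{align*}
Let $\tau$ be the first $t\le T$ with $w_t<1-\delta$, or $T+1$ if there is none. We split the regret into three parts.

\emph{Rounds $t\ge\tau$.} An arm has posterior probability below $\delta^2$ when it is discarded, so $\Pr(A\notin S_T)\le K\delta^2$. Conditioning on the history at $\tau$ shows that $\Pr(A\notin S_T)\ge\delta\Pr(\tau\le T)$. Hence $\Pr(\tau\le T)\le K\delta$, and by Lemma~\ref{lemma:crude} these rounds contribute at most $K\delta\sqrt{2KT}$.

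\emph{Discarded arms.} In a round $t<\tau$, dropping the index $t$, \eqref{eqn:condition} gives
\begin{align*}
r=w\,r^S+\sum_{j\notin S}\Big(\Cov(X_j,\one_{A=j})-\sum_{i\in S}q_i\Cov(X_i,\one_{A=j})\Big).
\end{align*}
Take $i\in S$ and $j\notin S$. If $i$ has a self-loop, then $P_i\ge wq_i\ge p_jq_i$. Otherwise $j$ reveals $i$, so $P_i\ge p_j$. In both cases $P_i\ge q_i\psi_j^2$. By Lemma~\ref{lemma:crude}, the $j$th summand is at most $(1+\sum_i\sqrt{q_i})b_j\le(1+\sqrt K)b_j$. Applying that lemma again from the round in which $j$ is discarded, all these terms together contribute at most $K(1+\sqrt K)\delta\sqrt{2T}$.

\emph{Remaining arms.} Let $\beta=3\delta\sqrt{KT}$, and let $p_S$ be $p$ with the coordinates outside $S$ set to zero. Monotonicity and homogeneity of $U_j$ give
\begin{align}
(F_j^S)^\uparrow(p)\ge U_j(p_S)\ \text{ always},\qquad
(F_j^S)^\uparrow(p)\le U_j(p_S)+\beta\ \text{ if }\min_{i\in S}p_i\ge\delta^2, \label{eqn:sandwich}
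\end{align}
where the second inequality uses $q+\xi\le(1+\delta)q$. Define
\begin{align*}
\Phi_t=(F^{S_t}_{T-t+1})^\uparrow(p_t),\qquad\Phi_t^+=(F^{S_t}_{T-t})^\uparrow(p_{t+1}),
\end{align*}
both being zero if $S_t$ is empty. For $t<\tau$, TS-N pulls each $a\in S_t$ with probability at least $(1-\delta)q_a$, and the gaps of the other arms are nonnegative. So \eqref{eqn:condition} and Lemma~\ref{lemma:round}, applied to the conditioned round, give
\begin{align*}
\Phi_t-\E_t\Phi_t^+\ge\frac{1-\delta}{1+\delta}\,w_t\,r_t^{S_t}.
\end{align*}
We have $\Phi_{t+1}=\Phi_t^+$ unless an arm is discarded. That happens at most $K$ times, and each time \eqref{eqn:sandwich} gives $\Phi_{t+1}\le\Phi_t^++\beta$. Also $\Phi_1\le\gamma\sqrt T+\beta$ and $\Phi_\tau\ge0$. Telescoping,
\begin{align*}
\E\sum_{t<\tau}w_t\,r_t^{S_t}\le\frac{1+\delta}{1-\delta}\left(\gamma\sqrt T+(K+1)\beta\right).
\end{align*}

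Since $\gamma\le\sqrt{2K}$, the three parts add up to at most $\gamma\sqrt T+O(K^{3/2}\delta\sqrt T)$. By \eqref{eqn:parameters}, this proves Theorem~\ref{thm:main}. \qed

\section{Explicit rates}

Undirected graphs can be combined in two basic ways. In the disjoint union $G_1\sqcup G_2$, a pull in one part reveals nothing about the other, as in a bandit problem. In the join $G_1\vee G_2$, it reveals everything about the other, as under full information. The graphs generated from single vertices by these operations are the \emph{cographs}. We now prove \eqref{eqn:count} for them, with constants that do not depend on the depth of the nesting.

\begin{theorem}\label{thm:cograph}
There are universal constants $c,C>0$ such that every cograph with $K\ge2$ satisfies
\begin{align*}
\gamma(G)\ge c\sqrt{\ln|\I(G)|}\qquad\text{and}\qquad B_T(G)\le C\sqrt{T\ln|\I(G)|}\quad\text{for all }T.
\end{align*}
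\end{theorem}

A clique has $K+1$ independent sets and the bandit graph has $2^K$. A union of cliques has $\prod_k(m_k+1)$, which gives the rate of \citet{chen}.

\subsubsection*{Lower bound}

Take the rewards to be independent fair bits and $A$ to be the best arm in hindsight. As in \citet{cesa}, the central limit theorem gives, for every graph,
\begin{align}
\gamma(G)^2\ge\chi_K:=\left(\tfrac12\E\max_{i\le K}Z_i\right)^2, \label{eqn:experts}
\end{align}
where the $Z_i$ are independent standard Gaussians. We have $\chi_K\ge c_0\ln K$ for a universal $c_0>0$, and $\chi_K\sim\frac12\ln K$ as $K\to\infty$. Theorem~\ref{thm:main} lets us combine such bounds without loss.

\begin{lemma}\label{lemma:compose}
For arbitrary undirected graphs:
\begin{enumerate}
\item[(i)] $\gamma(G)\ge\gamma(G')$ whenever $G'$ is an induced subgraph of $G$;
\item[(ii)] $\gamma(G_1\sqcup G_2)^2\ge\gamma(G_1)^2+\gamma(G_2)^2$;
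\item[(iii)] $\gamma(G_1\vee\cdots\vee G_k)^2\ge\chi_k+\min_j\gamma(G_j)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to construct priors on which TS-N has large regret.

(i) Use a prior for $G'$ and give the other arms reward zero. TS-N never pulls them.

(ii) Fix $\varepsilon\in(0,1)$ and weights $w_1,w_2>0$ with sum one. Let $T_k=\lfloor(1-\varepsilon)w_kT\rfloor$. Independently draw $(A_k,e_k)$ from a prior for $G_k$ with regret at least $B_{T_k}(G_k)-1$, and draw $k^*$ with law $(w_1,w_2)$. Set $A=A_{k^*}$. The rewards on $G_k$ are those that $e_k$ prescribes given only the past pulls in $G_k$. They become zero after $T_k$ such pulls.

The rewards do not depend on $k^*$, so the three draws remain independent under the posterior. In each round, TS-N therefore selects $G_k$ with probability $w_k$ and then takes one step of TS-N on $G_k$. If $r_k$ is the conditional regret of that pending step, the covariance formula gives $r=w_1r_1+w_2r_2$. This is the expectation of $r_k$ for the part selected. So the total regret equals the expected total regret of the steps taken in the two parts. Both parts complete their $T_k$ steps, except with probability exponentially small in $T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\gamma(G_1\sqcup G_2)\ge\sum_k\sqrt{w_k}\,\gamma(G_k)$. Now optimize the weights.

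(iii) For $T_1$ rounds, give all arms of $G_j$ a common fair bit, independently over $j$ and over rounds. Let $j^*$ be the best part in hindsight. Announce it in one round by giving every arm the reward $j^*/k$. Then run a nearly worst-case prior for $G_{j^*}$ for $T_2$ rounds, with zero rewards elsewhere, and let $A$ be its comparator. As $T_1$ and $T_2$ grow in proportion, the regret of TS-N is at least $\sqrt{\chi_kT_1}+\min_j\gamma(G_j)\sqrt{T_2}-o(\sqrt T)$. Optimize the proportion.
\end{proof}

Let $m(G)$ be the number of maximal independent sets. It multiplies under disjoint unions and adds under joins. We show by induction that every cograph satisfies
\begin{align}
\gamma(G)^2\ge\frac{c_0}2\left(\ln m(G)-2\alpha+1\right), \label{eqn:induction}
\end{align}
and that $+1$ can be replaced by $+2$ if $G$ is a single vertex or is disconnected.

The case of a single vertex is trivial. If $G$ is disconnected, add up \eqref{eqn:induction} over its components using (ii). Otherwise, $G$ is the join of at least two cographs $G_1,G_2,\ldots$, each a single vertex or disconnected. Order them by decreasing $m(G_j)$. Since $\sum_kk^{-2}<\exp(1)$, some $k$ satisfies $2\ln k+\ln m(G_k)\ge\ln m(G)-1$. Applying (i) and (iii) to the first $k$ parts gives
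\begin{align*}
\gamma(G)^2\ge c_0\ln k+\frac{c_0}2\left(\ln m(G_k)-2\alpha+2\right),
\end{align*}
which proves \eqref{eqn:induction}.

Next, split a largest independent set into pairs. By (i), (ii) and \eqref{eqn:experts}, when $K\ge2$ we have $\gamma(G)^2\ge\chi_2\max\{1,\lfloor\alpha/2\rfloor\}\ge\chi_2\alpha/3$. Together with \eqref{eqn:induction} and $\ln|\I(G)|\le\ln m(G)+\alpha$, this proves the lower bound.

\subsubsection*{Upper bound}

Call $F:\mathcal P([K])\to[0,\Gamma]$ a \emph{$\Gamma$-certificate} for $G$ if $F-2H$ is concave and $r^2\le\gap(F)$ in every round. By Cauchy--Schwarz and telescoping, a $\Gamma$-certificate gives $B_T(G)\le\sqrt{\Gamma T}$.

\begin{lemma}\label{lemma:certificate}
Suppose that $G_k$ has a $\Gamma_k$-certificate $F_k$ with $\Gamma_k\ge1$, for $k=1,2$. Then $G_1\vee G_2$ has a certificate with $\Gamma=2\ln\left(\exp(\Gamma_1/2)+\exp(\Gamma_2/2)\right)$, and $G_1\sqcup G_2$ has one with $\Gamma=\Gamma_1+\Gamma_2+35\sqrt{\Gamma_2}$.
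\end{lemma}

\begin{proof}
Let $S_k$ be the vertex set of $G_k$. Put $w_k=p(S_k)$, $r_k=r^{S_k}$ and $\psi=\sqrt{w_1w_2}$. Let $h$ be the entropy of $(w_1,w_2)$. By the chain rule, $F_1^\uparrow+F_2^\uparrow+2h-2H$ is concave. By \eqref{eqn:condition},
\begin{align*}
r=w_1r_1+w_2r_2+v_1+v_2,\qquad v_k=\sum_{i\in S_k}\frac{p_i}{w_k}\Cov(X_i,\one_{A\in S_k}),
\end{align*}
where terms with $w_k=0$ are omitted. Let $d^2=\sum_ap_ad_a^2$, with $d_a$ as in \eqref{eqn:hellinger} for $S=S_1$. The self-loops give
\begin{align}
w_k|v_k|\le\psi^2\sum_{a\in S_k}p_ad_a. \label{eqn:between}
\end{align}

\emph{Join.} Take $F=F_1^\uparrow+F_2^\uparrow+2h$. It has the required concavity, and maximizing $w_1\Gamma_1+w_2\Gamma_2+2h$ gives the stated range.

A pull $a\notin S_k$ reveals all of $S_k$. By \eqref{eqn:shannon} for a clique, $\gap_a^{S_k}(F_k)\ge2\gap_a^{S_k}(H)\ge4r_k^2$. Using the certificate property for the pulls inside $S_k$, we get
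\begin{align*}
\gap(F_k^\uparrow)\ge w_k\left(w_k+4(1-w_k)\right)r_k^2.
\end{align*}
We also have $|v_k|\le\psi^2d_a$ for each $a\notin S_k$. With \eqref{eqn:between}, this gives $|v_k|\le\psi^2\sum_ap_ad_a\le\psi^2d$. Pinsker's inequality gives $\gap(2h)\ge4\psi^2d^2$, so $(v_1+v_2)^2\le\psi^2\gap(2h)$. By Cauchy--Schwarz and the inequality $1/(1+3x)\le1-3x/4$ on $[0,1]$,
\begin{align*}
r^2\le\left(\sum_k\frac{w_k}{1+3(1-w_k)}+\psi^2\right)\gap(F)\le\left(1-\tfrac12\psi^2\right)\gap(F).
\end{align*}

\emph{Disjoint union.} Let $\lambda=\sqrt{\Gamma_1+\Gamma_2}$, and take
\begin{align*}
W=\left(\sqrt{F_1^\uparrow}+\sqrt{F_2^\uparrow}\right)^2\le\lambda^2,\qquad Y=\lambda^2+W,\qquad F=W+8\sqrt\lambda\,Y^{1/4}\psi.
\end{align*}
The next two displays hold for the gap $f(p)-\E f(p')$ of any finitely supported random $p'$ with mean $p$; primes denote values at $p'$. With $g_k=\gap(F_k^\uparrow)$, two applications of Cauchy--Schwarz give
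\begin{align}
\gap(W)\ge g_1+g_2+2\sqrt{F_1^\uparrow F_2^\uparrow}-2\sqrt{(F_1^\uparrow-g_1)(F_2^\uparrow-g_2)}\ge\left(\sqrt{g_1}+\sqrt{g_2}\right)^2. \label{eqn:w}
\end{align}
By H\"older's inequality, $\E[Y'^{1/4}\psi']\le(\E Y')^{1/4}(\E\psi')^{1/2}(\E\psi'^2)^{1/4}$, and $\E\psi'^2\le\psi^2$. The weighted AM--GM inequality then gives $\gap(Y^{1/4}\psi)\ge\frac14Y^{-3/4}\psi\gap(W)+\frac12Y^{1/4}\gap(\psi)$. Since $\lambda^2\le Y\le2\lambda^2$,
\begin{align}
\gap(F)\ge(1+\psi/\lambda)\gap(W)+4\lambda\gap(\psi). \label{eqn:f}
\end{align}
As a function of $w_1$, $4\lambda\psi-2h$ has second derivative $-\lambda\psi^{-3}+2\psi^{-2}\le0$. So \eqref{eqn:w} and \eqref{eqn:f} give $\gap(F)\ge g_1+g_2+\gap(2h)\ge\gap(2H)$ for every such $p'$. That is, $F-2H$ is concave.

In a round, $g_k\ge w_k^2r_k^2$ by \eqref{eqn:condition}. By \eqref{eqn:between}, $|v_1+v_2|\le\psi^2d\sqrt{1/w_1+1/w_2}=\psi d$, so \eqref{eqn:hellinger} gives $(v_1+v_2)^2\le2\psi\gap(\psi)$. Therefore
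\begin{align*}
r^2\le\left(\sqrt{\gap(W)}+\sqrt{2\psi\gap(\psi)}\right)^2\le(1+\psi/\lambda)\gap(W)+2(\psi+\lambda)\gap(\psi)\le\gap(F).
\end{align*}

For the range, write $\sqrt{w_2}=\sin\theta$ and $\sqrt{\Gamma_2}=\lambda\sin\theta_0$ with $\theta,\theta_0\in[0,\pi/2]$, and let $z=\lambda|\sin(\theta-\theta_0)|$. Then $W\le\lambda^2-z^2$ and $\lambda\psi\le\lambda\sin\theta\le\sqrt{\Gamma_2}+z$. Hence
\begin{align*}
F\le W+10\lambda\psi\le\lambda^2+10\sqrt{\Gamma_2}+25\le\Gamma_1+\Gamma_2+35\sqrt{\Gamma_2}.
\end{align*}
\end{proof}

To solve this recursion, let $L(G)=\ln\sum_I\exp(|I|)$, summed over the maximal independent sets. Then $L=1$ for a single vertex, $L$ adds under disjoint unions, and $\exp(L)$ adds under joins. We claim that every cograph has an $f(L)$-certificate, where $f(L)=10^4(2L-\sqrt L)$.

For a single vertex, take $F=0$. For a join, $f'\ge2$ on $[1,\infty)$ gives $f(L_k)\le f(L)-2(L-L_k)$, so that $\sum_k\exp(f(L_k)/2)\le\exp(f(L)/2)$. For a disjoint union, labeled so that $L_2\le L_1$,
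\begin{align*}
f(L_1+L_2)-f(L_1)-f(L_2)\ge5000\sqrt{L_2}\ge35\sqrt{f(L_2)}.
\end{align*}
Lemma~\ref{lemma:certificate} now proves the claim by induction. Finally, $|\I(G)|\ge2^\alpha$ gives $L(G)\le\ln|\I(G)|+\alpha\le3\ln|\I(G)|$. This completes the proof of Theorem~\ref{thm:cograph}. \qed

\section{Discussion}

Theorem~\ref{thm:cograph} exhibits a factor $\log_2\alpha$ that no algorithm can avoid. Let $G_0$ be a single vertex, and let $G_j$ be the join of $2^{2^j}$ copies of $G_{j-1}\sqcup G_{j-1}$. Then $\alpha=2^j$, $\ln K=\Theta(\alpha)$ and $\log_2m(G_j)=j2^j$, so
\begin{align*}
\gamma(G_j)=\Theta\left(\sqrt{\alpha\log_2\alpha}\right).
\end{align*}
The bounds in terms of $K$ and $\alpha$ only place $\gamma(G_j)$ between order $\sqrt\alpha$ and order $\alpha$. As in the sum analyzed by \citet{mehta}, the logarithm counts the doublings in the size of an independent set, each of which contributes equally.

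Lemma~\ref{lemma:compose} also shows that the known Bayesian bound for TS-N has the best constant available to any algorithm.

\begin{corollary}
As $K\to\infty$ with $\ln\alpha=o(\ln K)$, the maximum of $\gamma(G)$ over undirected graphs with $K$ vertices and independence number $\alpha$ is $(1+o(1))\sqrt{\frac12\alpha\ln K}$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eqn:shannon} and the inequality $\sum_ip_i/P_i\le\alpha$ for undirected graphs \citep[Lemma~3]{mannor}. For $\alpha$ disjoint cliques of nearly equal size, Lemma~\ref{lemma:compose}(ii) and \eqref{eqn:experts} give $\gamma(G)^2\ge\alpha\chi_{\lfloor K/\alpha\rfloor}$.
\end{proof}

Theorem~\ref{thm:main} has three limitations. First, the horizon must be long. On a star, TS-N with a prior on the leaves can have regret of order $\sqrt{KT}$ for $T\ge K$, whereas exploring with the center costs $O(T^{2/3}\ln^{1/3}K)$; see \citet{kocak} for this regime. Our error term for TS-N is polynomial in $K$, but we prove no rate at which $R_T(G)/\sqrt T$ approaches $\gamma(G)$ from below. Second, the charges in Lemma~\ref{lemma:charge} depend on the history, so the lower bounds use adaptive adversaries. The upper bounds cover oblivious and i.i.d.\ rewards as well, but the minimax values there may be smaller. Third, the prior in Lemma~\ref{lemma:prior} depends on $G$ and $T$, and we give no efficient way to find it.

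We leave open whether the upper bound of order $\sqrt{T\ln|\I(G)|}$ holds for all undirected graphs. It would imply the bounds of both \citet{eldowa} and \citet{chen}.

\end{document}
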